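# Pole Placement for Almost Periodic and Recurrent Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The poles of an observable constant or periodic system can be placed by a gain of the same type. This paper treats the corresponding problem when coefficients and gains are continuous functions on a compact, minimal, nonperiodic flow. Suppose that the flow is almost periodic, or that it is finite dimensional and the observable part of the system does not have order two. Then the observer error system can be made similar to a prescribed system over the flow if and only if some continuous change of coordinates takes the unobservable solutions to solutions of that system. In particular, an observable almost periodic system that is not periodic can be made reducible to any constant matrix without introducing new frequencies. For analytic quasi-periodic data the gain is analytic, and no Diophantine condition is needed. Some assumption on the flow is necessary: in every order $n\ge2$ there is an observable recurrent system for which no continuous gain on the flow opens a gap in the dichotomy spectrum.

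## I. Introduction

For a time invariant system, the Kalman decomposition tells what an observer can achieve. The unobservable poles are fixed and all others can be placed [3]. Tranninger, Seeber, Steinberger and Horn [1] sought comparable insight for time varying systems. They proved that a system with an exponential dichotomy is uniformly exponentially detectable exactly when its anti-stable part is uniformly completely observable; see also [2]. This settles whether the error can be stabilized. It leaves open which error dynamics can be assigned. Moreover, the triangular coordinates used there need not share the recurrence of the plant: for a plant driven by two frequencies, they need not be functions of the two phases.

For periodic systems, Brunovský [4] showed that periodic gains assign the characteristic multipliers. Beyond this case, three kinds of results are available, mostly in the dual language of state feedback.

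- Canonical forms give exact pole placement, but require pointwise rank conditions on derivatives of the coefficients [5].
- Riccati equations give gains that inherit the recurrence of the plant, but they bound the decay rate without assigning the spectrum [6].
- Uniform complete observability permits assignment of the Lyapunov and dichotomy spectra, but by gains that are only required to be bounded [7]–[9].

To our knowledge, Brunovský's theorem has not been extended to general observable quasi-periodic systems. Floquet theory is unavailable for them, even with analytic coefficients [10].

The main result of this paper is a necessary and sufficient condition for the assignability of a given error system. It covers all nonperiodic almost periodic systems, observable or not. It also covers systems over finite dimensional nonperiodic minimal flows whose observable part does not have order two. In these cases, the only obstructions are the unobservable dynamics and the topology of the vector bundles involved. Counterexamples show that neither restriction in the second case can be dropped.

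The proof first makes the error system isometric by an explicit gain. It then shows that any two isometric systems on the same bundle are almost equivalent, and uses the output to remove the remaining discrepancy exactly. The middle step adapts to flows Bochi's construction of almost invariant sections [11], which rests on the bounded homotopies of Calder and Siegel [12]. The results of [11] and [13] concern small perturbations of the entire coefficient matrix, whereas here only output injection is permitted. The counterexamples use asymptotic cycles [14] and the minimal systems of Lindenstrauss and Weiss [15], with products of spheres in a role similar to that in [16].

Section II formulates the problem and Section III collects basic notions. Section IV states the results, develops the tools and gives the proofs. Section V concludes.

*Notation:* Vector bundles are real, have finite rank, and carry continuous inner products. Bundle maps are continuous and linear on fibers. A star denotes the adjoint, and $\preceq$ is the usual order of self-adjoint maps. Dimension of a compact space means covering dimension.

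## II. Problem Statement

Let $(\omega,t)\mapsto\omega\cdot t$ be a continuous flow on a compact metric space $\Omega$. The flow is assumed to be *minimal*, i.e., every orbit is dense, and *nonperiodic*, i.e., $\Omega$ is neither a point nor a periodic orbit. Consider

$$\dot x=A(\omega\cdot t)x,\qquad y=C(\omega\cdot t)x,\qquad x\in\mathbb R^n,\ y\in\mathbb R^p, \tag{1}$$

with $A$ and $C$ continuous on $\Omega$. Such coefficients are called recurrent.

The basic example is the dual group $\Omega$ of a countable dense subgroup $\mathcal M\subset\mathbb R$, with its translation flow. Continuous functions on $\Omega$ then correspond to the Bohr almost periodic functions with frequencies in $\mathcal M$, and the flow is called *almost periodic*. If $\mathcal M$ is generated by $k\ge2$ rationally independent numbers, then $\Omega=\mathbb T^k$ and the functions are quasi-periodic.

An observer $\dot{\hat x}=A\hat x+L(y-C\hat x)$ has the error system $\dot e=(A-LC)e$. Unless stated otherwise, a *gain* is a continuous map $L:\Omega\to\mathbb R^{n\times p}$.

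**Definition 1 (assignability).** A continuous $B:\Omega\to\mathbb R^{n\times n}$ is *assignable* if there are a gain $L$ and a continuous $T:\Omega\to GL_n(\mathbb R)$, with continuous derivative $\dot T$ along the flow, such that $z=Te$ transforms the error system into $\dot z=B(\omega\cdot t)z$.

Along each orbit, $T$ is a Lyapunov transformation. With $K=TL$, the requirement is Luenberger's equation [17]

$$\dot T+TA-BT=KC. \tag{2}$$

This equation is linear. The difficulty is to find a solution that is invertible on all of $\Omega$.

## III. Linear Flows and Observability

### A. Linear Flows and Exponential Dichotomy

Invariant subspaces and quotients of (1) need not have bases that are continuous on $\Omega$, so bundles are needed. A *linear flow* on a bundle $E$ over $\Omega$ is a continuous family of isomorphisms $\Phi(t,\omega):E_\omega\to E_{\omega\cdot t}$ with $\Phi(t+s,\omega)=\Phi(t,\omega\cdot s)\Phi(s,\omega)$. For a bundle map $D:E\to E$, the symbol $\Phi+D$ denotes the linear flow $\Phi(t,\omega)G(t)$, where

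$$\dot G=\Phi(t,\omega)^{-1}D(\omega\cdot t)\Phi(t,\omega)G,\qquad G(0)=I.$$

For (1), this means replacing $A$ by $A+D$.

The *dichotomy spectrum* is the set of $\lambda$ for which $e^{-\lambda t}\Phi$ has no exponential dichotomy. It consists of finitely many disjoint compact intervals, and $E$ is a direct sum of invariant subbundles, one for each interval [19]. Their ranks are the *multiplicities*.

For linear flows $\Phi$ on $E$ and $\Psi$ on $F$, and a bundle map $T:E\to F$, put

$$T^\omega(t)=\Psi(t,\omega)^{-1}T(\omega\cdot t)\Phi(t,\omega),\qquad \nabla T(\omega)=\dot T^\omega(0).$$

Call $T$ *differentiable* if $\nabla T$ exists and is continuous. Equation (2) becomes $\nabla T=KC$. If this has an invertible solution, $\Psi$ is called assignable for $(\Phi,C)$. Assignments can be composed, because

$$\nabla T=KC,\quad \nabla T'=K'CT^{-1}\quad\Longrightarrow\quad\nabla(T'T)=(K'+T'K)C. \tag{3}$$

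Every bundle map is the uniform limit, as $\delta\to0$, of the differentiable maps

$$T_\delta(\omega)=\frac1\delta\int_0^\delta T^\omega(t)\,dt,\qquad \nabla T_\delta(\omega)=\frac{T^\omega(\delta)-T^\omega(0)}{\delta}. \tag{4}$$

Two consequences will be used. First, if $\Phi$ and $\Psi$ are isometric and $E\cong F$, there is a differentiable isometry $E\to F$: average an isomorphism and take its orthogonal polar factor. Second, every bundle carries an isometric flow. Indeed, it is isomorphic to the range of a field $P$ of orthogonal projection matrices. After averaging and taking a spectral projection, $P$ is differentiable, and $\dot x=(\dot PP-P\dot P)x$ preserves norms and the range of $P$.

Finally, the local section theorem [18, Ch. V] gives, for each $\ell>0$, a compact *section* $\Sigma\subset\Omega$ for which the flow map $\Sigma\times[-\ell,\ell]\to\Omega$ is injective. It has a nonempty relatively open subset $\Sigma^\circ$ such that the sets $\Sigma^\circ\cdot(a,b)$ are open. By minimality, all orbits visit $\Sigma^\circ$ with uniformly bounded gaps.

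### B. Observability

Let $\mathcal N_\omega$ consist of the states $x\in E_\omega$ with $C(\omega\cdot t)\Phi(t,\omega)x=0$ for all $t\ge0$. The following fact is a standard consequence of minimality; compare [6].

**Lemma 2 (unobservable bundle).** *The spaces $\mathcal N_\omega$ form an invariant subbundle. There is $\sigma\ge1$, independent of $\omega$, such that zero output on $[0,\sigma]$ implies $x\in\mathcal N_\omega$.*

*Proof.* Let $\mathcal N^\tau_\omega$ be the kernel of the observability Gramian on $[0,\tau]$, and let $k$ be its least dimension over all $\tau$ and $\omega$. For some $\tau$, this dimension is attained on a nonempty open set. All orbits enter that set within a bounded time, so $\dim\mathcal N^\sigma_\omega=k$ for some $\sigma\geq 1$ and all $\omega$. Thus $\mathcal N=\mathcal N^\sigma$ is the kernel of a map of constant rank. It is forward invariant and has constant dimension, hence is invariant. ∎

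The pair is *observable* if $\mathcal N=0$. By the lemma, this property holds as soon as it holds at one $\omega$, and it is equivalent to uniform complete observability. Output injection does not change solutions with zero output, so it preserves observability.

For (1), let $\mathcal O=(\Omega\times\mathbb R^n)/\mathcal N$ and let $r$ be its rank. The system induces an observable pair on $\mathcal O$, its *observable part*.

## IV. Assignment of the Error Dynamics

### A. Necessary and Sufficient Condition for Assignability

**Theorem 3 (assignable error systems).** *Let the flow be minimal and nonperiodic. Assume one of the following:*

*(H1) The flow is almost periodic.*

*(H2) $\Omega$ is finite dimensional and $r\ne2$.*

*Then a continuous $B$ is assignable for (1) if and only if there is a continuous $S:\Omega\to GL_n(\mathbb R)$ that takes every solution of (1) with zero output to a solution of $\dot z=B(\omega\cdot t)z$. In particular, (1) is observable if and only if every continuous $B$ is assignable.*

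**Corollary 4 (almost periodic pole placement).** *Let $A(t)$, $B(t)$, $C(t)$ be almost periodic with frequencies in a countable dense group $\mathcal M\subset\mathbb R$, and let $(A,C)$ be observable. Then there are a gain $L$ and a Lyapunov transformation $T$, both almost periodic with frequencies in $\mathcal M$, such that $T$ takes $A-LC$ to $B$.*

*If the data are quasi-periodic and are smooth, or real analytic, on the torus, then $L$ and $T$ can be chosen with the same regularity.*

For a constant Hurwitz matrix $B$, the observer thus becomes a time invariant filter of order $n$ with almost periodic input and output maps:

$$\dot z=Bz+K(t)y,\qquad\hat x=T(t)^{-1}z.$$

Even the Jordan form of $B$ is unrestricted.

**Corollary 5 (assignable spectra).** *Assume (H1) or (H2), and let $r=r_1+\dots+r_m$ with $r_j\ge1$. If $\mathcal O$ is a direct sum of bundles of ranks $r_j$, then any distinct real numbers $\lambda_j$, with multiplicities $r_j$, form the spectrum of the error system on $\mathcal O$ for some gain. Otherwise, no gain produces $m$ spectral intervals on $\mathcal O$ with these multiplicities.*

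The second alternative occurs within the class studied in [1]. Take an irrational flow on $\mathbb T^2$, a smooth map $\nu:\mathbb T^2\to S^2$ of degree one, and

$$P=\nu\nu^{\mathsf T},\qquad A=\dot PP-P\dot P+I-2P,\qquad C=I-P.$$

This system has an exponential dichotomy, and its two unstable components are measured directly. A merely bounded gain can give them any two exponents.

However, $\mathcal O\cong\nu^*TS^2$ has nonzero rational Euler class, so it has no line subbundle. The class stays nonzero under pullback by a surjective homomorphism of tori. A line subbundle over a larger almost periodic flow would, by approximation, give one over such a torus. Hence *no almost periodic gain, whatever its frequencies, separates these two modes by a spectral gap.*

The next result shows that both parts of (H2) are needed.

**Theorem 6 (failure of pole placement).** *For every $n\ge2$ there are a nonperiodic minimal flow and an observable system (1) with $p=1$ such that, for every gain, the error system has no invariant subbundle of rank strictly between $0$ and $n$. Its spectrum is therefore always a single interval. For $n=2$, the example is smooth and $\Omega$ is a closed three-dimensional manifold.*

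The proofs require the tools of the next two subsections.

### B. Three Constructions from the Gramian

Let $(\Phi,C)$ be observable on $E$, with $\sigma$ as in Lemma 2. Fix a smooth function $\rho$ that is positive on $(0,\sigma)$ and zero elsewhere. Define

$$M(t,\omega)=\int_0^t\rho(s)\,\Phi(s,\omega)^*C(\omega\cdot s)^*C(\omega\cdot s)\Phi(s,\omega)\,ds$$

and $Q(t,\omega)=M(\sigma,\omega)^{-1}M(t,\omega)$. Then $Q=0$ for $t\le0$, $Q=I$ for $t\ge\sigma$, and

$$\partial_tQ(t,\omega)=W(t,\omega)\,C(\omega\cdot t)\Phi(t,\omega), \tag{5}$$

where $W$ is continuous and vanishes for $t\notin(0,\sigma)$.

**Lemma 7 (linear correction).** *Let $\Psi$ be a linear flow on $F$. There is a linear operator $\mathcal R$ on bundle maps $D:E\to F$, bounded in the supremum norm, such that $\nabla(\mathcal RD)=D-K_DC$ with $K_D$ continuous. If both flows are isometric, its norm is at most $\sigma\sup\|I-Q\|$.*

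*Proof.* Put

$$(\mathcal RD)(\omega)=\int_{-\sigma}^0\Psi(\tau,\omega)^{-1}D(\omega\cdot\tau)\,[I-Q(-\tau,\omega\cdot\tau)]\,\Phi(\tau,\omega)\,d\tau. \tag{6}$$

Then $(\mathcal RD)^\omega(t)$ is the same integral over $(-\infty,t]$, with $Q(t-\tau,\omega\cdot\tau)$ in the bracket. Differentiation and (5) give the identity with

$$K_D(\omega)=\int_{-\sigma}^0\Psi(\tau,\omega)^{-1}D(\omega\cdot\tau)W(-\tau,\omega\cdot\tau)\,d\tau. \tag{7}$$

The bounds follow from (6). ∎

Only a finite time interval enters (6). This is why small divisors will not appear.

**Proposition 8 (assignment of a single rate).** *For every $\lambda\in\mathbb R$ there are a gain $L$ and a continuous inner product on $E$ in which all solutions of $\Phi-LC$ satisfy $\|e(t)\|=e^{\lambda t}\|e(0)\|$.*

*Proof.* Replacing $\Phi$ by $e^{-\lambda t}\Phi$ reduces the claim to $\lambda=0$. Let

$$V(t,\omega)=Q(t,\omega)-\Phi(\sigma,\omega)^{-1}Q(t-\sigma,\omega\cdot\sigma)\Phi(\sigma,\omega).$$

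This vanishes outside $(0,2\sigma)$, equals $I$ at $t=\sigma$, and satisfies (5) with some continuous $W_1$ in place of $W$. For solutions $x(t)=\Phi(t,\omega)x_0$, the formula

$$\langle H(\omega\cdot t)x(t),x(t)\rangle=\int_{\mathbb R}\|V(t-\tau,\omega\cdot\tau)x(\tau)\|^2\,d\tau$$

defines a continuous positive definite field $H$. The derivative of the right side is

$$2\int_{\mathbb R}\big\langle V(t-\tau,\omega\cdot\tau)x(\tau),\,W_1(t-\tau,\omega\cdot\tau)y(t)\big\rangle\,d\tau=2\langle x(t),K(\omega\cdot t)y(t)\rangle$$

for a continuous $K$. Adding $-LC$ to the flow adds $-2\langle x,HLy\rangle$ to this derivative. Thus $L=H^{-1}K$ makes the quadratic form constant along solutions. ∎

Neither (H1) nor (H2) was used. In particular, a single rate can be assigned even for the systems of Theorem 6.

**Lemma 9 (positive definite transitions).** *For every $\kappa\ge1$ and every rank there is an integer $m\geq 2$ with the following property. Suppose $\Phi$ is isometric and $\kappa^{-1}I\preceq M(\sigma,\cdot)\preceq\kappa I$. For each positive definite $P$ on $E_\omega$, there is a curve of invertible maps with*

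$$Y(0)=I,\qquad Y(m\sigma)=P,\qquad \dot Y(t)=W_2(t)C(\omega\cdot t)\Phi(t,\omega).$$

*The factor $W_2$ is continuous in $(t,\omega,P)$ and vanishes at both ends. It vanishes identically when $P=I$.*

*Proof.* Let $M_j$ and $Q_j(t)$ be $M(\sigma,\omega\cdot j\sigma)$ and $Q(t-j\sigma,\omega\cdot j\sigma)$, transported to $E_\omega$ by $\Phi(j\sigma,\omega)$. In the inner product $\langle M_j\cdot,\cdot\rangle$, the map $Q_j(t)$ is self-adjoint with spectrum in $[0,1]$. Suppose that

$$\langle M_jw,G_jw\rangle>0\quad\text{for all }w\ne0. \tag{8}$$

Then $I+(G_j-I)Q_j(t)$ is invertible. Indeed, if it annihilates $v$ and $w=Q_j(t)v$, then

$$\langle M_jw,v-w\rangle+\langle M_jw,G_jw\rangle=0.$$

The first term is nonnegative, so $w=0$ and hence $v=0$.

It therefore suffices to factor $P=G_0\cdots G_{m-1}$ continuously, subject to (8), with all $G_j=I$ when $P=I$. On $[j\sigma,(j+1)\sigma]$ one then takes

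$$Y(t)=G_0\cdots G_{j-1}\,[I+(G_j-I)Q_j(t)].$$

For $s\in[0,1]$, form the polar decomposition

$$M_0^{s/2}PM_0^{-s/2}=P_sU_s,\qquad U_0=I.$$

The derivative of $U_s$ is bounded independently of $P$; compare [20]. To see this, call the left side $G$. Then $\partial_sG=\alpha G-G\alpha$ with $\alpha=\frac12\log M_0$. In left and right singular bases of $G$, with singular values $\delta_i$, the entries $g_{ij}$ of $\partial_sG$ satisfy $|g_{ij}|\le\|\alpha\|(\delta_i+\delta_j)$. Differentiating the polar decomposition shows that $\partial_sU_s$ has the entries $(g_{ij}-g_{ji})/(\delta_i+\delta_j)$. Their moduli are at most $\log\kappa$.

Thus $O_s=M_0^{-s/2}U_sM_0^{s/2}$, its inverse and its derivative are bounded in terms of $\kappa$ and the rank. Put

$$G_0=M_0^{-1/2}P_1M_0^{1/2},\qquad G_j=O_{(j-1)/(m-1)}^{-1}\,O_{j/(m-1)}\quad(1\le j<m).$$

The product is $P$, and $M_0G_0$ is positive definite. For large $m$, the other factors satisfy $\|G_j-I\|<\kappa^{-2}$, which implies (8). If $P=I$, all factors equal $I$. ∎

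### C. Almost Equivalence of Isometric Flows

Two classical results are used here.

*Morse theory* [21, §§16–19, 21–22]. For $r\ge3$, the group $SO(r)$ with its standard bi-invariant metric has positive Ricci curvature. Hence the index of a geodesic tends to infinity with its length, uniformly in the endpoints. Consider the space of $H^1$ curves on a fixed interval with fixed endpoints. If all geodesics in it of energy at least $c/4$ have index greater than $d+1$, then the inclusion of the curves of energy less than $c$ is $(d+1)$-connected.

*Michael's selection theorem* [22, Thm. 1.2], in the following special case. Let $Z$ be a compact metric space of dimension at most $d$, and let $\mathcal Y\to Z$ be a map from a completely metrizable space. Suppose that near each point of $\mathcal Y$ the map is a projection $U\times\mathcal B\to U$, with $U\subset Z$ open and $\mathcal B$ a ball in a Banach space. If all fibers are nonempty and $d$-connected, then every continuous section over a closed subset of $Z$ extends to $Z$.

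**Proposition 10 (slowly varying isometries).** *Let $\Phi,\Psi$ be isometric flows on isomorphic bundles $E,F$ of rank $r$. Assume (H1) or (H2). For every $\varepsilon>0$ there is an isometry $S:E\to F$ such that all curves $S^\omega$ are $\varepsilon$-Lipschitz.*

*Proof.* Choose a differentiable isometry $S_0$. For $r=1$, the curves $S_0^\omega$ are constant and there is nothing to prove. In the other cases it suffices to obtain a fixed multiple of $\varepsilon$.

*Case 1: $r\ge3$ and $d=\dim\Omega+1<\infty$.* Take a compact set $\Sigma$ that every orbit visits with gaps between $\ell$ and some $t_*<\infty$. The number $\ell$ will depend only on $d$, $r$ and $\varepsilon$. The set of segments

$$Z=\{(\omega,t):\ \omega\in\Sigma,\ \omega\cdot t\in\Sigma,\ 0<t\le t_*\}$$

is compact and has dimension at most $d$.

For $z=(\omega,t)\in Z$, let $\mathcal P_z$ be the space of $H^1$ curves on $[0,t]$, with values in the isometries $E_\omega\to F_\omega$, that have the same endpoints as $S_0^\omega$. Let $\mathcal Y_z$ consist of the continuous paths $(h_s)_{0\le s\le1}$ in $\mathcal P_z$ with

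$$h_0=S_0^\omega|_{[0,t]},\qquad\int_0^t\|\dot h_1(\tau)\|_{\rm F}^2\,d\tau<\varepsilon^2t, \tag{9}$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. This is the homotopy fiber of the inclusion of an energy sublevel set. A geodesic of energy at least $\varepsilon^2t/4$ has length at least $\varepsilon\ell/2$. For large $\ell$, Morse theory therefore shows that $\mathcal Y_z$ is nonempty and $d$-connected.

Write $h_s=S_0^\omega g_s$ and rescale $[0,t]$ to $[0,1]$. Without the energy condition, these spaces form a locally trivial bundle over $Z$. Its fiber is the Banach manifold of based paths in the based $H^1$ loop group of $SO(r)$. The energy condition is open, so the selection theorem applies to $\mathcal Y=\bigcup_z\mathcal Y_z$.

Call a segment *decomposable* if it visits $\Sigma$ at an interior time. These segments form a closed set, since visits are at least $\ell$ apart. Elements of $\mathcal Y$ over consecutive segments can be concatenated, after transport by the flows. Concatenation is continuous, and it preserves (9) because the flows are isometric.

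We construct a section of $\mathcal Y$ that respects concatenation, by induction over $Z_k=\{(\omega,t)\in Z:t\le k\ell\}$, starting from $Z_0=\emptyset$. Cutting a decomposable segment of $Z_{k+1}$ gives two segments of $Z_k$. Define the section on it by concatenation. By the induction hypothesis, the result is independent of the cut and agrees with the section already given on $Z_k$. It is continuous, because along a convergent sequence of segments the cuts converge on a subsequence. The selection theorem extends it to $Z_{k+1}$. After finitely many steps, $Z$ is exhausted.

The curves $h_1$ now define an isometry $S_1:E\to F$ through $S_1^\omega|_{[0,t]}=h_1$. It is well defined by compatibility with concatenation. It is continuous because $(\omega,t,\tau)\mapsto\omega\cdot\tau$, with $0\le\tau\le t$, is a continuous surjection from a compact space onto $\Omega$.

It remains to turn the energy bound into a speed bound. Set

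$$a(t,\omega)=\int_0^t\big(\|\dot S_1^\omega(\tau)\|_{\rm F}+\varepsilon\big)\,d\tau.$$

This function is strictly increasing in $t$ and satisfies $a(t+s,\omega)=a(t,\omega)+a(s,\omega\cdot t)$. It is jointly continuous, since a bounded piece of orbit is covered by boundedly many segments, on which $h_1$ varies continuously in $H^1$. With $R=2t_*$, inequality (9) and Cauchy–Schwarz give $a(R,\omega)\le3\varepsilon R$.

Define continuous maps $\vartheta$ and $S$ by

$$a(\vartheta(\omega),\omega)=\frac1R\int_0^Ra(s,\omega)\,ds,\qquad S(\omega)=S_1^\omega(\vartheta(\omega)).$$

Then $S^\omega(t)=S_1^\omega(t+\vartheta(\omega\cdot t))$, and

$$\frac{d}{dt}\,a\big(t+\vartheta(\omega\cdot t),\omega\big)=\frac{a(R,\omega\cdot t)}R\le3\varepsilon.$$

Hence $S^\omega$ is $3\varepsilon$-Lipschitz.

*Case 2: the flow is almost periodic.* Approximate a projection field for $E$ by a symmetric trigonometric polynomial and take a spectral projection. This identifies $E$ and $F$ with a bundle pulled back from a torus factor, with an isometric flow $\Phi_0$ defined over that torus. After differentiable isometries,

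$$\Phi=\Phi_0+D_1,\qquad\Psi=\Phi_0+D_2,$$

with skew-adjoint $D_i$. A uniformly small skew-adjoint change of the $D_i$ changes the Lipschitz constants of the curves $S^\omega$ by a uniformly small amount. We may therefore assume that all data are defined on a torus factor $\mathbb T^k$.

Let $r\ge3$. Adjoin one small frequency $\xi\in\mathcal M\setminus\{0\}$. The resulting torus has dimension at most $k+1$, however small $\xi$ is. The kernel of the character with frequency $\xi$ is visited with gaps $2\pi/|\xi|$. The argument of Case 1 applies with this set as $\Sigma$, and its result pulls back to $\Omega$.

Let $r=2$. If the bundle is orientable, then $D_2-D_1=fJ$, where $J$ is rotation by $\pi/2$. Let $\bar f$ be the mean of $f$. Choose a trigonometric polynomial $u$ with $|f-\bar f-\dot u|<\varepsilon$, and a character $\chi$ whose frequency $\xi\in\mathcal M$ satisfies $|\xi-\bar f|<\varepsilon$. The rotation $S$ through the angle $u+\arg\chi$ has $\|\nabla S\|=|\dot u+\xi-f|<2\varepsilon$.

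If the bundle is not orientable, pass to its orientation cover, which is again a torus with a minimal linear flow. There $f$ is odd under the deck transformation, so $\bar f=0$. One can take $\chi=1$ and $u$ odd, and then $e^{uJ}$ descends. ∎

### D. Proof of Theorem 3 and Its Corollaries

**Proposition 11 (the observable case).** *Let $(\Phi,C)$ be observable on a bundle $E$ of rank $r$, and assume (H1) or (H2). Then every linear flow $\Psi$ on a bundle $F\cong E$ is assignable.*

*Proof.* By Proposition 8 and (3), we may assume that $\Phi$ is isometric. Choose $\kappa$ with $2\kappa^{-1}I\preceq M(\sigma,\cdot)\preceq\frac\kappa2I$. Let $m$ be given by Lemma 9 and put $\ell=m\sigma$. Take a section $\Sigma$ that is injective over $[-\ell-1,\ell+1]$, and a nonzero continuous function $\varphi$ on $\Sigma$ with compact support in $\Sigma^\circ$.

*Step 1: the target is isometric apart from rare positive definite transitions.* Embed $F$ in a trivial bundle. Define an auxiliary output as this embedding multiplied by $\varphi(\omega)t(1-t)$ at the points $\omega\cdot t\in\Sigma\cdot[0,1]$, and as zero elsewhere. By minimality, it makes $\Psi$ observable. Proposition 8 gives an inner product on $F$ that $\Psi$ preserves along every piece of orbit on which this output map vanishes.

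For $\omega\in\Sigma$ and $0\le t\le1$, pull back the inner product at $\omega\cdot t$ by $\Psi(t,\omega)$, and represent it by a positive definite map $H_t$ on $F_\omega$. Thus $H_0=I$. Modify the inner product on this tube by replacing $H_t$ with $I+\theta(t)(H_1-I)$. Here $\theta$ increases smoothly from $0$ to $1$ and is constant near the ends. Nothing changes where $\varphi=0$.

Define $\Psi'$ by $\Psi'(t,\omega)=\Psi(t,\omega)H_t^{-1/2}$ in the tube, and by the dynamics of $\Psi$ outside it. This is an isometric linear flow, and

$$\Psi(\ell,\omega)^{-1}\Psi'(\ell,\omega)=P(\omega):=H_1^{-1/2}\qquad(\omega\in\Sigma). \tag{10}$$

*Step 2: assignment of $\Psi'$.* Apply Proposition 10 to $\Phi$ and $\Psi'$ to get $S$. Its average $\tilde S$ from (4), with $\delta=1$, satisfies $\|\tilde S-S\|\le\varepsilon$ and $\|\nabla\tilde S\|\le\varepsilon$. By Lemma 7,

$$T=\tilde S-\mathcal R\nabla\tilde S$$

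satisfies $\nabla T=KC$ and $\|T-S\|=O(\varepsilon)$. It is invertible for small $\varepsilon$.

The new output map is $C'=CT^{-1}$. Uniformly for $0\le t\le\sigma$,

$$T(\omega\cdot t)^{-1}\Psi'(t,\omega)S(\omega)=\Phi(t,\omega)+O(\varepsilon).$$

For small $\varepsilon$, the weighted Gramian of $(\Psi',C')$ therefore lies between $\kappa^{-1}I$ and $\kappa I$.

*Step 3: passage from $\Psi'$ to $\Psi$.* Apply Lemma 9 to $(\Psi',C')$ and $P(\omega)$, and put

$$T'(\omega\cdot t)=\Psi(t,\omega)Y(t)\Psi'(t,\omega)^{-1}\qquad(\omega\in\Sigma,\ 0\le t\le\ell).$$

By (10), this equals $I$ at both ends. It also equals $I$ whenever $\varphi(\omega)=0$. It therefore extends by $I$ to a continuous isomorphism on $\Omega$. Outside the tube the two flows have the same dynamics, so $\nabla T'=0$. Inside, $\nabla T'=\Psi W_2C'$, and the factor $\Psi W_2$ extends continuously by zero. Now (3) completes the proof. ∎

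*Proof of Theorem 3.* Solutions with zero output solve every error system. Hence $S=T$ proves necessity.

Conversely, let $S$ be given, and let $\Psi$ be the flow of $B$ on $F=\Omega\times\mathbb R^n$. If $r=0$, take $T=S$ and $L=0$. Otherwise, $S\mathcal N$ is invariant under $\Psi$, and $\bar F=F/S\mathcal N$ is isomorphic to $\mathcal O$. Write $C=\bar C\pi$, where $\pi$ is the projection onto $\mathcal O$. Proposition 11 gives an isomorphism $\bar T:\mathcal O\to\bar F$ with $\nabla\bar T=\bar K\bar C$.

Using complementary subbundles, lift $\bar K$ to a map $K_0$ into $F$, and choose a bundle map $U$ that equals $S$ on $\mathcal N$ and induces $\bar T$. Its averages $U_\delta$ still equal $S$ on $\mathcal N$. Hence $\nabla U_\delta=D_\delta\pi$ for some $D_\delta:\mathcal O\to F$. With $\mathcal R$ formed for the observable part,

$$T=U_\delta-\big[\mathcal R(D_\delta-K_0\bar C)\big]\pi$$

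solves $\nabla T=KC$ and equals $S$ on $\mathcal N$.

By (4), the image of $D_\delta-K_0\bar C$ in $\bar F$ tends uniformly to zero as $\delta\to0$. Formula (6) commutes with the projection onto $\bar F$. Thus the quotient map induced by $T$ tends to $\bar T$, and $T$ is invertible for small $\delta$.

If $\mathcal N=0$, then $S=I$ works for every $B$. If both $B=I$ and $B=-I$ are assignable, a nonzero solution in $\mathcal N$ would have to both grow and decay exponentially. Hence $\mathcal N=0$. ∎

*Proof of Corollary 4.* Only the regularity remains to be shown. Let $(T,K)$ solve (2) with $T$ invertible, and let $T_j,K_j$ be their Fejér means on the torus. These converge uniformly, and so does $\dot T_j$. Hence $D_j=\nabla T_j-K_jC\to0$ uniformly. The pair

$$(T_j-\mathcal RD_j,\ K_j+K_{D_j})$$

solves (2), and its first component is invertible for large $j$.

For smooth data, the integrands in (6) and (7) are smooth in $\omega$. For analytic data, they extend holomorphically to one complex neighborhood of the torus for all $\tau\in[-\sigma,0]$. The corrected pair, and the gain obtained from it, therefore have the asserted regularity. ∎

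*Proof of Corollary 5.* Given the splitting, take an isometric flow on the $j$-th summand and multiply it by $e^{\lambda_jt}$. Assign the direct sum by Proposition 11, and lift the gain from $\mathcal O$ to $\mathbb R^n$. Conversely, the spectral subbundles of an error system provide a splitting of $\mathcal O$. ∎

### E. Proof of Theorem 6

Fix a nonzero smooth function $\beta$ supported in $(0,1)$, and let $e_i$ be the standard basis vectors.

*The case $n=2$.* Take the horocycle flow on the unit tangent bundle of a closed hyperbolic surface. It is minimal [23]. Its generator $U$ satisfies $[X,U]=\pm U$, where $X$ generates the geodesic flow, and both fields preserve volume. For a closed one-form $\eta$, the function $\eta([X,U])=X\eta(U)-U\eta(X)$ therefore has integral zero. By smooth approximation, the angle through which a continuous map $\Omega\to\mathbb{RP}^1$ turns along $\omega\cdot[0,t]$ has a volume average that is bounded in $t$.

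Let $A=J$ generate rotation with unit speed. Choose a smooth transversal disc $\Sigma$ with return times at least $10$, and a nonzero smooth $\varphi$ supported in its interior. Put

$$C(\omega\cdot t)=\varphi(\omega)\big[\beta(t)e_1^{\mathsf T}+\beta(t-1)e_2^{\mathsf T}\big]e^{-Jt}\qquad(\omega\in\Sigma,\ 0\le t\le2),$$

and $C=0$ elsewhere. This pair is observable.

In the rotating frame, every error system fixes the line $e_i^\perp$ during the $i$-th measurement. No other line can cross it, so each measurement changes the angle of a line by at most $\pi$ in that frame. Every line consequently turns through at least $t-2\pi(t/10+2)$ in time $t$. This tends to infinity, so no continuous invariant line field exists.

*The case $n\ge3$.* The idea is to drive the system by loops of rotations that carry more topology, per unit time, than a scalar output can undo.

*Step 1: the loops.* For $0<j<n$, let $\mathcal G_j$ be the Grassmannian of $j$-planes, with base point $V_0$. There are $q\ge1$ and a class in $\pi_{2q+1}(SO(n))$ whose image in $\pi_{2q+1}(\mathcal G_j)$ has infinite order. Otherwise the identity component of the stabilizer of $V_0$ would map onto the rational homotopy of $SO(n)$. That homotopy lies in odd degrees at least three and generates the rational homology ring [24, Appendix]. The subgroup would then map onto the top homology of $SO(n)$, although it has smaller dimension.

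Represent the class by a smooth family of loops $\gamma_v:[0,1]\to SO(n)$, $v\in S^{2q}$. Take them equal to $I$ near both ends, and constant for one value of $v$. The rational Hurewicz map of a loop space is injective [24, Appendix]. Hence the loop space $\mathcal L$ of $\mathcal G_j$ has a class $u\in H^{2q}(\mathcal L;\mathbb Q)$ that is nonzero on the family $v\mapsto\gamma_vV_0$.

Let $\mathcal K$ be the closed convex hull, in the uniform norm, of the generators $\dot\gamma_v\gamma_v^{-1}$ for all $v$ and $j$. It is compact. Put $k=n^2+1$ and $\mathcal A=\mathcal K^k$.

*Step 2: the flow.* Following [15], define sets $\mathcal B_i$ of words of length $\ell_i$ over $\mathcal A$ by

$$\mathcal B_0=\mathcal A,\qquad\mathcal B_{i+1}=\mathcal B_i^{N_i}\times\{w_i\}.$$

Here $w_i$ is the concatenation of a finite $2^{-i}$-dense subset of $\mathcal B_i^2$, in the maximum metric. Each letter of $\mathcal B_i$ is either fixed or ranges freely over $\mathcal A$. Choose the $N_i$ so large that more than half of the letters are always free.

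Let $\mathcal X$ consist of the bi-infinite words together with compatible partitions into blocks from $\mathcal B_i$, one partition for each $i$. The positions of these partitions define a map from $\mathcal X$ to the Cantor set $\varprojlim\mathbb Z/\ell_i\mathbb Z$, with compact convex fibers. The shift $f$ on $\mathcal X$ is minimal. Indeed, any finite window lies in two adjacent $\mathcal B_i$-blocks for large $i$, and every point contains an aligned approximation of that pair inside $w_i$.

Let $\Omega$ be the suspension of $f$ with return time $n+k$. During the $i$-th of the first $n$ unit intervals, put $A=0$ and $C=\beta e_i^{\mathsf T}$. During the last $k$ intervals, put $C=0$ and let $A$ run through the $k$ generators in the current letter. This defines a continuous observable pair on a nonperiodic minimal flow.

*Step 3: a family of loops from an invariant subbundle.* Suppose that some error system has an invariant subbundle of rank $j$. It gives a continuous map $V:\Omega\to\mathcal G_j$.

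The restriction of $V$ to $\mathcal X$ is null-homotopic. This is true on each convex fiber, hence on a neighborhood of that fiber, hence on each part of a finite partition of $\mathcal X$ into open and closed sets. Since $\mathcal G_j$ is connected, there are paths $p(x)$ from $V_0$ to $V(x)$, continuous in $x\in\mathcal X$. They can be taken to be broken geodesics with a fixed number of vertices. Each is then determined by $b$ real parameters, for some fixed $b$.

Let $\ell=\ell_i$, and let $\mathcal X_0$ be the fiber in which all partitions have a block starting at zero. For $x\in\mathcal X_0$, define a loop $\Gamma(x)$: follow $p(x)$, then follow $V$ along the orbit up to $f^\ell x$, and return along $p(f^\ell x)$. Since $\mathcal X_0$ is convex, $\Gamma:\mathcal X_0\to\mathcal L$ is null-homotopic.

The free letters of the first $\mathcal B_i$-block remain free in $\mathcal X_0$. They contain $m\ge k\ell/2$ generators. Let each of these range over the sphere of Step 1, and fix all other letters. This restricts $\Gamma$ to a family parametrized by $Z=(S^{2q})^m$.

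Along each free interval, $V$ follows a loop $\gamma_vV'$. If $\alpha$ is a path from $V_0$ to $V'$, the square $(s,t)\mapsto\gamma_v(t)\alpha(s)$ slides this loop to $\gamma_vV_0$, continuously in all data. Sliding all free loops to the base point gives, on $Z$,

$$\Gamma\simeq\Xi*\Gamma',\qquad\Xi(v_1,\dots,v_m)=\gamma_{v_1}V_0*\cdots*\gamma_{v_m}V_0. \tag{11}$$

Here $*$ denotes concatenation, and $\Gamma'$ is $\Gamma$ with the free loops deleted.

*Step 4: a dimension count.* During a measurement of the $i$-th coordinate, the error transition matrix has the form $I+l(t)e_i^{\mathsf T}$ with $1+e_i^{\mathsf T}l(t)>0$. These matrices form a convex set. The transition path can therefore be deformed, with fixed ends and continuously in $x$, to a straight segment described by $n$ numbers.

After this deformation, $\Gamma'$ depends only on $D=n^2\ell+2b$ real parameters. It thus factors through a compact subset of $\mathbb R^D$, and through an open subset because $\mathcal L$ is an absolute neighborhood retract. Since $\Gamma$ is null-homotopic, (11) shows that $\Xi$ has such a factorization up to homotopy. Hence $\Xi^*$ vanishes on cohomology of degree greater than $D$.

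On the other hand, $\Xi^*u=c(u_1+\dots+u_m)$ with $c\ne0$, where the $u_i$ are the generators belonging to the spheres. Therefore

$$\Xi^*(u^m)=m!\,c^m\,u_1\cdots u_m\ne0.$$

This class has degree $2qm\ge(n^2+1)\ell$, which exceeds $D$ once $\ell>2b$. This contradiction excludes the subbundle. The statement about the spectrum follows from the spectral decomposition in Section III-A. ∎

## V. Conclusion and Outlook

Under (H1) or (H2), the error systems attainable by recurrent gains have been characterized completely. For observable almost periodic systems that are not periodic, this gives exact pole placement and reducibility with unchanged frequencies. Without observability, the topology of the observable bundle decides which modes can be separated. Over a general minimal flow, an observable system can always be given any single rate, but there may be no gain that creates a spectral gap.

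The slowly varying isometries of Proposition 10 come from an existence argument. A numerical construction, with bounds on the gain, remains to be found. Another open direction is the treatment of flows with equilibria or periodic orbits, which would be needed for state dependent observer gains on general attractors of nonlinear systems.
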